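\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{sectsty}
\sectionfont{\centering\normalsize}
\subsectionfont{\normalsize}

\newtheorem{thm}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\prob}{\overline{\Pi}}
\newcommand{\pool}{\text{poolCDF}}
\newcommand{\avg}{\text{modAvg}}
\let\hat\widehat
\let\tilde\widetilde

\title{\bf A Short Proof of the Validity of CDF Pooling\\ in Two-Layer Hierarchical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
CDF pooling builds a prediction set from grouped data by averaging the empirical CDFs of $k$ groups and reading off two quantiles. Dunn, Wasserman, and Ramdas showed that for a continuous outcome and arbitrary fixed group sizes, its coverage tends to the nominal level as $k\to\infty$. We prove this theorem in a few lines by deleting one group, adapting a replace-one argument of Bhattacharyya and Barber. The proof rests on independence and the definition of a quantile. It needs no limit theorem, no population quantile, and no auxiliary sample. It also shows that the coverage error is at most $2/k$ for every $k$, where the constant $2$ is best possible. The two supervised pooling theorems follow, after a necessary correction to their continuity hypothesis.
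\end{abstract}

\noindent{\it Keywords:} conformal prediction, random effects, leave-one-out, unequal group sizes.

\section{INTRODUCTION}

Let $P_1,\ldots,P_{k+1}$ be independent random distributions on $\mathcal{Y}\subseteq\real$, each with law $\Pi$. Given these distributions, we independently draw an iid sample $\mathcal{D}_j=(Y_{j1},\ldots,Y_{jn_j})$ from $P_j$ for each $j\leq k$, and a new outcome $Y$ from $P_{k+1}$. The group sizes $n_j\geq 1$ are fixed and arbitrary. Write $\prob$ for the probability over all of these draws. Given $\alpha\in(0,1)$, the aim is to build a set from $\mathcal{D}_1,\ldots,\mathcal{D}_k$ that contains $Y$ with probability $1-\alpha$.

\citet{dunn} propose several such sets. Their first recommendation is the CDF pooling set $C^\pool(\alpha)$, defined in Section~\ref{sec:background}. Their Theorem~4 states that if $Y$ has a continuous distribution, then
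\begin{equation}\label{eq:limit}
\prob\bigl(Y\in C^\pool(\alpha)\bigr)\to 1-\alpha \quad\text{as } k\to\infty,
\end{equation}
and that the set can be a strict subset of $\mathcal{Y}$ for any $k$ and $n_j$. We take this to be their main theorem. It supports their preferred method, it has their longest proof, and that proof is the template for their Theorems~7 and~8.

We give a short proof, under the same hypotheses, of the stronger statement
\begin{equation}\label{eq:rate}
\Bigl|\,\prob\bigl(Y\in C^\pool(\alpha)\bigr)-(1-\alpha)\Bigr|\leq \frac{2}{k}
\quad\text{for every } k\geq 1.
\end{equation}
The idea is that once a group is deleted, each of its observations behaves like the new outcome, while the pooled CDF has moved by at most $1/k$.

\subsection{Related Work}

The proof in \citet{dunn} has three steps. It shows that the pooled CDF converges pointwise, that its quantiles converge, and that the limits may be substituted into the coverage probability. General results on conformal prediction with dependent data also start from convergence of an empirical CDF \citep{chernozhukov,oliveira}. \citet{noonan} proves a central limit theorem for the coverage of a sample quantile from groups of bounded size.

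The shortest earlier argument that we know for CDF pooling is due to \citet[Theorem~1 and Proposition~1]{lee}. They add a full test group, prove the validity of hierarchical conformal prediction using exchangeability between and within groups, and identify one-sided pooling with that method at a shifted level. This gives an error of order $1/k$. As they point out, their argument needs exchangeable group sizes. Fixed sizes must then be equal, so their result does not contain (\ref{eq:limit}) in full.

Our technique is closest to that of \citet[Theorem~4.1]{bhattacharyya}; see also \citet{macro}. They replace one observation by an independent copy, bound the shift in the level of a weighted quantile, and average over the observations. The shift-and-average scheme below is theirs. Their theorem is a lower bound on coverage for a test point from a mixture of the \emph{observed} groups, and they treat prediction for a new group as a different setting. We reach that setting by deleting a whole group, which also makes the independent copy unnecessary, and we run the comparison in both directions. \citet{barber} use the stability of quantiles under deletion of a dependent block for time series. Comparing training and test error by leaving data out is classical; see \citet{bousquet}. We have not seen (\ref{eq:rate}) stated for unequal fixed group sizes.

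\subsection{Paper Outline}

Section~\ref{sec:background} defines the pooled quantiles. Section~\ref{sec:unsup} proves the main theorem and compares the proof with others. Section~\ref{sec:sup} treats the supervised versions, whose proofs are in Appendix~A. Section~\ref{sec:conclusion} concludes. No proof relies on a result from the papers cited above.

\section{BACKGROUND ON CDF POOLING}\label{sec:background}

{\bf The Model.} We use only two properties of the hierarchical model. First, $\mathcal{D}_1,\ldots,\mathcal{D}_k$ and $Y$ are independent. Second, every $Y_{ji}$ has the same marginal distribution as $Y$, namely $\tilde{\Pi}=\int P\,d\Pi(P)$. We call a distribution continuous if it has no atoms.

\medskip\noindent
{\bf The Pooled Quantiles.} Give each observation in group $j$ the weight $w_j=1/(kn_j)$, so that each group has total weight $1/k$. The average of the $k$ empirical CDFs and its quantile function are
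\[
\hat{G}(t)=\sum_{j,i} w_j\, I(Y_{ji}\leq t),
\qquad
\hat{q}(a)=\inf\{t\in\real:\hat{G}(t)\geq a\}.
\]
The CDF pooling set is
\[
C^\pool(\alpha)=[\hat{q}(\alpha/2),\ \hat{q}(1-\alpha/2)].
\]
We allow any real level $a$, so $\hat{q}(a)=-\infty$ for $a\leq 0$ and $\hat{q}(a)=+\infty$ for $a>1$. For $0<a\leq 1$, the quantile $\hat{q}(a)$ is the smallest observation at which the accumulated weight reaches $a$. In particular, taking the infimum over $\mathcal{Y}$, as \citet{dunn} do, gives the same set. This description also gives
\begin{equation}\label{eq:def}
\sum_{j,i} w_j\, I\bigl(Y_{ji}<\hat{q}(a)\bigr)\leq a \quad (a>0),
\qquad
\sum_{j,i} w_j\, I\bigl(Y_{ji}\leq\hat{q}(a)\bigr)\geq a \quad (a\leq 1).
\end{equation}
For levels outside $(0,1]$, these inequalities hold because both sums lie in $[0,1]$.

\section{UNSUPERVISED POOLING FOR A NEW GROUP}\label{sec:unsup}

\subsection{Deleting One Group}

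We begin with a single endpoint of the prediction set.

\begin{thm}\label{thm:quantile}
For all $k\geq 1$, all group sizes, and all $a\in(0,1)$,
\[
\prob\bigl(Y<\hat{q}(a)\bigr)\leq a+\tfrac1k
\qquad\text{and}\qquad
\prob\bigl(Y\leq\hat{q}(a)\bigr)\geq a-\tfrac1k .
\]
If $Y$ has a continuous distribution, then both probabilities are within $1/k$ of $a$.
\end{thm}

\begin{proof}
Let $\hat{G}_{-j}$ be the sum $\hat{G}$ with the terms from group $j$ deleted, without renormalizing. Let $\hat{q}_{-j}(b)=\inf\{t\in\real:\hat{G}_{-j}(t)\geq b\}$. Since $\hat{G}-\frac1k\leq\hat{G}_{-j}\leq\hat{G}$, we have
\[
\hat{q}(b)\leq\hat{q}_{-j}(b)\leq\hat{q}(b+\tfrac1k)\qquad\text{for every real } b.
\]
The variables $Y$ and $Y_{ji}$ have the same distribution, and each is independent of $\hat{q}_{-j}$. Hence, for all $j$ and $i$,
\begin{gather*}
\prob\bigl(Y<\hat{q}(a)\bigr)
\leq \prob\bigl(Y<\hat{q}_{-j}(a)\bigr)
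= \prob\bigl(Y_{ji}<\hat{q}_{-j}(a)\bigr)
\leq \prob\bigl(Y_{ji}<\hat{q}(a+\tfrac1k)\bigr),\\
\prob\bigl(Y\leq\hat{q}(a)\bigr)
\geq \prob\bigl(Y\leq\hat{q}_{-j}(a-\tfrac1k)\bigr)
= \prob\bigl(Y_{ji}\leq\hat{q}_{-j}(a-\tfrac1k)\bigr)
\geq \prob\bigl(Y_{ji}\leq\hat{q}(a-\tfrac1k)\bigr).
\end{gather*}
Average over $(j,i)$ with the weights $w_j$. By (\ref{eq:def}), the rightmost terms average to at most $a+1/k$ in the first line, and to at least $a-1/k$ in the second. If $Y$ is continuous, then $\prob(Y=\hat{q}(a))=0$ by independence, so the two probabilities in the theorem coincide.
\end{proof}

\subsection{Coverage of the Pooled Set}

Subtracting the probabilities at the two endpoints gives Theorem~4 of \citet{dunn}, together with a rate.

\begin{thm}\label{thm:main}
For all $k\geq 1$ and all group sizes, $\prob(Y\in C^\pool(\alpha))\geq 1-\alpha-2/k$. If $Y$ has a continuous distribution, then (\ref{eq:rate}) holds, and hence so does (\ref{eq:limit}). In that case $C^\pool(\alpha)$ almost surely omits part of $\mathcal{Y}$, whatever the values of $k$ and $n_j$.
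\end{thm}

\begin{proof}
For the coverage statements, apply Theorem~\ref{thm:quantile} to the two terms of
\[
\prob\bigl(Y\in C^\pool(\alpha)\bigr)
=\prob\bigl(Y\leq\hat{q}(1-\alpha/2)\bigr)-\prob\bigl(Y<\hat{q}(\alpha/2)\bigr).
\]
For the last statement, the upper endpoint of the set is an observation. When there are no atoms, almost surely no observation is a largest element of $\mathcal{Y}$.
\end{proof}

The constant $2$ in (\ref{eq:rate}) cannot be reduced. Suppose that $Y$ is continuous, every $n_j=1$, and $\alpha<2/k$. Then $C^\pool(\alpha)$ runs from the minimum to the maximum of $k$ iid observations, so its coverage is $(k-1)/(k+1)$. The error tends to $2/(k+1)$ as $\alpha\to 0$.

Theorem~\ref{thm:main} also yields a set with guaranteed coverage. If $k>2/\alpha$, then $C^\pool(\alpha-2/k)$ covers $Y$ with probability at least $1-\alpha$, for every $\Pi$ and all group sizes.

\subsection{Comparison of Proofs}

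None of the three steps of \citet{dunn} appears above. Avoiding their second step also closes a gap. That step treats a continuous CDF as strictly increasing, and the quantiles need not converge when it is not. For example, let every $n_j=1$, and let $\tilde{\Pi}$ spread mass $\alpha/2$ uniformly over $[0,1]$ and the rest uniformly over $[2,3]$. Then $\hat{q}(\alpha/2)$ lies in $[0,1]$ exactly when a $\text{Binomial}(k,\alpha/2)$ count is at least its mean. Thus it lies in each of the two intervals with probability tending to $1/2$. Theorem~\ref{thm:main} covers such distributions.

Compared with \citet{lee}, we introduce no additional group, no permutations, and no intermediate prediction method. The groups are never exchanged with one another, which is why their sizes play no role.

One can also shorten the convergence argument by evaluating the empirical CDF at the new outcome, as \citet{chernozhukov} do in another setting. Let $F$ be the continuous CDF of $Y$. Given $Y$, the value $\hat{G}(Y)$ is an average of $k$ independent $[0,1]$-valued variables with mean $F(Y)$, so $\E[(\hat{G}(Y)-F(Y))^2]\leq 1/(4k)$. Since $F(Y)$ is uniform, $\hat{G}(Y)$ converges in distribution to a uniform variable. Almost surely, $Y$ is covered exactly when $\alpha/2\leq\hat{G}(Y)<1-\alpha/2$, and (\ref{eq:limit}) follows. This second proof still needs a variance bound, the probability integral transform, and Slutsky's theorem, and it does not give (\ref{eq:rate}). The deletion proof needs none of these tools.

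\section{SUPERVISED POOLING FOR A NEW GROUP}\label{sec:sup}

Now the observations are pairs $(X_{ji},Y_{ji})$, and the new pair is $(X,Y)$. For a function $f$, let $\hat{F}_{j,f}$ be the empirical CDF of the residuals $|Y_{ji}-f(X_{ji})|$ in group $j$. \citet{dunn} pool these CDFs in two ways.

\subsection{Method 1: Sample Splitting}

Fit a model $\hat{\mu}$ on a prespecified collection of groups, and leave $m\geq 1$ groups unused. Let $\hat{q}$ be the quantile function of the average of $\hat{F}_{j,\hat{\mu}}$ over the unused groups. Define
\[
C^\pool(x;\alpha)=\{y:|y-\hat{\mu}(x)|\leq\hat{q}(1-\alpha)\}.
\]

\begin{thm}\label{thm:split}
The set $C^\pool(x;\alpha)$ is bounded, and $\prob(Y\in C^\pool(X;\alpha))\geq 1-\alpha-1/m$. If the conditional distribution of $|Y-\hat{\mu}(X)|$ given $\hat{\mu}$ is almost surely continuous, then the coverage is also at most $1-\alpha+1/m$, so it tends to $1-\alpha$ as $m\to\infty$.
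\end{thm}

The proof is in Appendix~A. This result corresponds to Theorem~7 of \citet{dunn}. Here $\hat{\mu}$ may change with $k$, as it does when half of the groups are used for fitting.

\subsection{Method 2: Model Averaging}

Let $\mu$ be a fixed function, and let $\hat{\mu}$ be fitted on all $k$ groups. In \citet{dunn}, $\hat{\mu}$ averages the within-group fits and $\mu$ averages the true regression functions over $\Pi$. We do not need these forms. Let $\hat{q}(f;\cdot)$ be the quantile function of $k^{-1}\sum_{j}\hat{F}_{j,f}$, and define
\[
C^\avg(x;\alpha)=\{y:|y-\hat{\mu}(x)|\leq\hat{q}(\hat{\mu};1-\alpha)\}.
\]

\begin{thm}\label{thm:avg}
The set $C^\avg(x;\alpha)$ is bounded. Suppose that $|Y-\mu(X)|$ has a continuous distribution, and that both $|\hat{\mu}(X)-\mu(X)|$ and
\[
\Delta_k=\frac1k\sum_{j=1}^k\sup_t\bigl|\hat{F}_{j,\hat{\mu}}(t)-\hat{F}_{j,\mu}(t)\bigr|
\]
tend to $0$ in probability as $k\to\infty$. Then $\prob(Y\in C^\avg(X;\alpha))\to 1-\alpha$.
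\end{thm}

The proof is in Appendix~A. This result corresponds to Theorem~8 of \citet{dunn}.

\subsection{The Continuity Hypothesis}

Theorems~\ref{thm:split} and~\ref{thm:avg} assume that the residual is continuous, whereas the original statements assume that $Y$ is continuous. The original hypothesis is not sufficient. Let every group have $X\sim N(0,1)$ and $Y=X$, and fit by least squares through the origin. Then $\hat{\mu}(x)=\mu(x)=x$ almost surely, and all of the original hypotheses hold. Every residual is $0$, so both sets equal $\{X\}$ and have coverage $1$ for every $k$. The corrected hypothesis holds whenever the conditional distribution of $Y$ given $X$ is continuous. No such correction is needed in the unsupervised theorem.

\section{CONCLUSION}\label{sec:conclusion}

The validity of CDF pooling follows from deleting one group and applying the definition of a quantile. The argument proves the unsupervised pooling theorem of \citet{dunn} in full, with error at most $2/k$, and it allows any dependence within groups. We have not revisited their double conformal and subsampling theorems, whose proofs are already short.

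In the setting of Theorem~\ref{thm:split} with exchangeable group sizes, \citet{lee} obtain the slightly better lower bound $1-\alpha-(1-\alpha)/(m+1)$. We do not know whether that bound holds for arbitrary fixed sizes.

\section*{APPENDIX A: MATHEMATICAL DETAILS}

In both supervised methods, the half-width of the prediction set is one of the observed residuals, so the set is bounded. It remains to prove the coverage statements.

\medskip
In \textbf{Theorem~\ref{thm:split}}, the model $\hat{\mu}$ is independent of the $m$ unused groups and of the new pair.

\begin{proof}[Proof of Theorem~\ref{thm:split}]
Condition on $\hat{\mu}$. The residuals in the $m$ unused groups and the new residual $|Y-\hat{\mu}(X)|$ then have the two properties listed in Section~\ref{sec:background}. Apply Theorem~\ref{thm:quantile} to these residuals, with $m$ groups and $a=1-\alpha$. Taking the expectation over $\hat{\mu}$ gives both bounds.
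\end{proof}

In \textbf{Theorem~\ref{thm:avg}}, the model $\hat{\mu}$ depends on every group. We therefore apply Theorem~\ref{thm:quantile} to the residuals from the fixed function $\mu$.

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
Let $R=|Y-\mu(X)|$ and $\omega(\epsilon)=\sup_t\prob(t<R\leq t+\epsilon)$. A continuous CDF is uniformly continuous, so $\omega(\epsilon)\to 0$ as $\epsilon\to 0$.

Fix $0<\epsilon<\min(\alpha,1-\alpha)$. Let $A_k$ be the event that $\Delta_k\leq\epsilon$ and $|\hat{\mu}(X)-\mu(X)|\leq\epsilon$. By assumption, $\prob(A_k^c)\to 0$. On $A_k$, the pooled CDFs under $\mu$ and $\hat{\mu}$ differ by at most $\epsilon$ everywhere, so
\[
\hat{q}(\mu;1-\alpha-\epsilon)\leq\hat{q}(\hat{\mu};1-\alpha)\leq\hat{q}(\mu;1-\alpha+\epsilon).
\]
On the same event, $|Y-\hat{\mu}(X)|$ is within $\epsilon$ of $R$. Thus, on $A_k$,
\[
R\leq\hat{q}(\mu;1-\alpha-\epsilon)-\epsilon
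\ \Longrightarrow\
Y\in C^\avg(X;\alpha)
\ \Longrightarrow\
R\leq\hat{q}(\mu;1-\alpha+\epsilon)+\epsilon .
\]
Since $R$ is independent of the data, removing the additive $\pm\epsilon$ from either outer event changes its probability by at most $\omega(\epsilon)$. By Theorem~\ref{thm:quantile}, $\prob(R\leq\hat{q}(\mu;1-\alpha\pm\epsilon))$ is within $1/k$ of $1-\alpha\pm\epsilon$. Therefore
\[
\Bigl|\,\prob\bigl(Y\in C^\avg(X;\alpha)\bigr)-(1-\alpha)\Bigr|
\leq\epsilon+\omega(\epsilon)+\frac1k+\prob(A_k^c).
\]
Let $k\to\infty$, and then let $\epsilon\to 0$.
\end{proof}

\end{document}
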